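# A sharp threshold for interior point warmstarts after columns are added to a Gaussian linear program

Claude

*Autonomous unpublished manuscript*

**Keywords:** interior point methods, warmstarting, column generation, linear programming, average-case analysis

## Abstract

We determine, up to constant factors, how deep new cuts may be if a stored point of the central path is to serve as a warmstart. The old problem is Gaussian with unit costs, $m$ rows and $n$ columns, and $n/m$ lies in a fixed compact subinterval of $(2,\infty)$. The stored point is the exact $\mu$-centre, with $\mu$ between $(\log n)^2/n$ and a small constant. The new columns are arbitrary but independent of the old problem, and their number is at most a small multiple of $n\sqrt{\mu\log(1/\mu)}$. Their costs are arbitrary, provided that the new cuts can be satisfied strictly.

Let $\rho$ be the distance from the stored dual point to the region defined by the new cuts. With high probability, feasibility and centrality can be restored with small relative changes in all old variables when $\rho$ is below a constant multiple of $(\mu\log(1/\mu))^{3/4}$, and this is impossible above another constant multiple. If the new costs depend on the old problem only through the stored point, one Newton step attains the threshold up to logarithmic factors. We also bound the accuracy that can be carried over from a stored centre.

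## 1 Introduction

Interior point methods (IPMs) are very efficient at solving a single linear program [21], but less so at reusing their work on a related one. This matters in column generation, where each restricted master problem is obtained from the previous one by appending columns. The old optimal solution lies on the boundary and is a poor starting point. The usual remedy is to store earlier iterates and return to one whose barrier parameter $\mu$ is large enough to absorb the change. The basic question is how large $\mu$ has to be.

Mitchell and Todd [16] have given a direction which recovers an interior point after a cut is added. Goffin and Vial [8] have treated several cuts at once by solving a small auxiliary problem over Dikin's ellipsoid. Gondzio [9] has proposed storing a well-centred iterate and restoring primal and dual feasibility separately.

Yildirim and Wright [22] and Gondzio and Grothey [11] have derived sufficient conditions under which a stored iterate absorbs a change of data. Benson and Shanno [4] have instead modified the problem by penalty terms.

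Gondzio and González-Brevis [10], whose paper is the starting point of this one, have restored feasibility in one step by means of two auxiliary linear programs. For non-negative matrices and bounded data, their warmstart lies in an enlarged symmetric neighbourhood of the central path if each cut is violated by $O(\mu/\sqrt m)$. All these conditions are sufficient ones. We know of no earlier matching necessary condition in an average-case model.

In this paper we find the threshold in the Gaussian case of Borgwardt's model [5] (see also [3]), with $n/m$ in a fixed compact subinterval of $(2,\infty)$. Suppose that the exact $\mu$-centre is stored, with $(\log n)^2/n\le\mu\le\bar\mu$ for a small constant $\bar\mu$. Suppose that $k$ columns arrive which are independent of the old problem and whose cuts can be satisfied strictly. Let $\rho$ be the Euclidean distance from the stored dual point to the region defined by these cuts. The following statements hold with high probability.

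- If $k$ is at most a small multiple of $n\sqrt{\mu\log(1/\mu)}$, the largest depth that can be absorbed with small relative changes is
$$\rho\asymp\big(\mu\log(1/\mu)\big)^{3/4}.$$
This holds for all costs simultaneously (Theorem 5.5).
- If the costs depend on the old problem only through the stored point, one Newton step with the stored factorization absorbs depth of order $\mu^{3/4}/\sqrt{\log n}$, for $k$ up to order $n\sqrt\mu/\log n$ (Theorem 5.6). Steps inside Dikin's ellipsoid reach only $O(\sqrt{\mu/n})$.
- For $k$ further Gaussian columns of unit cost, with $k$ between a large multiple of $\log n$ and a small multiple of $n$, the critical barrier parameter has order $(k/n)^{2/3}/\log(n/k)$. Storing a more accurate centre does not lower it (Corollary 6.2).

The threshold also covers columns selected by pricing from a Gaussian pool, as explained in Section 3. Gaussian data are not non-negative, so our theorems and those of [10] concern different classes of problems.

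The exponent $3/4$ has a simple explanation. At the $\mu$-centre, about $n\sqrt\mu$ indices have both $x_j$ and $s_j$ of order $\sqrt\mu$, and these indices share the disturbance almost equally. Mizuno, Todd and Ye [17] have used such equal sharing as a heuristic in the analysis of IPMs. The difficulty in proving it is that the iterate depends on the matrix.

We remove this dependence by a change of variables of Kac–Rice type [2]. We then use Gordon's comparison theorem [12, 19], a truncation estimate familiar from compressed sensing [18], and a leave-one-out argument in the manner of [6]. A related cubic scaling of near-optimal solutions in random combinatorial problems has been described by Aldous and Percus [1]. Huhn and Borgwardt [13] have studied the average cost of other phases of IPMs.

The paper is organized as follows. Sections 2 and 3 give the notation and the model. Section 4 describes the distribution of the stored iterate. Section 5 presents the warmstarts and proves the threshold. Section 6 bounds the accuracy that can be reused, and Section 7 concludes.

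## 2 Primal-dual interior point methods

Let $A\in\mathbb R^{m\times n}$ have columns $a_j$, and let $e$ be the vector of ones. The old primal-dual pair is
$$\mathcal P_0:=\min\ e^Tx,\quad\text{s.t. } Ax=b,\ x\ge0,$$
$$\mathcal D_0:=\max\ b^Ty,\quad\text{s.t. } A^Ty+s=e,\ s\ge0.$$
For $\mu>0$, the $\mu$-centre is the strictly feasible point with $x_js_j=\mu$ for every $j$. Its duality gap is $n\mu$. Throughout, $(x,y,s)$ denotes this point, and
$$\theta_j=x_j/s_j,\qquad \Theta=\operatorname{diag}(\theta_j),\qquad H=A\Theta A^T.$$
An IPM factorizes $H$ in order to compute Newton directions.

The symmetric neighbourhood $\mathcal N_s(\gamma)$ consists of the strictly feasible points whose complementarity products lie between $\gamma$ and $1/\gamma$ times their average. That average is the duality measure. We write $\|\cdot\|$ for the Euclidean and spectral norms.

## 3 Column generation

Appending $k$ columns $\bar A\in\mathbb R^{m\times k}$ with costs $\bar c$ gives
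$$\mathcal P_1:=\min\ e^Tx+\bar c^T\bar x,\quad\text{s.t. } Ax+\bar A\bar x=b,\ (x,\bar x)\ge0,$$
$$\mathcal D_1:=\max\ b^Ty,\quad\text{s.t. } A^Ty+s=e,\ \bar A^Ty+\bar s=\bar c,\ (s,\bar s)\ge0.$$

**Definition 3.1** *Let $\bar s(v)=\bar c-\bar A^T(y+v)$. The depth of the new cuts at the stored point is*
$$\rho=\min\{\|v\|:\bar s(v)\ge0\}.$$

We make the following assumptions.

**(A.1)** For fixed $2<\alpha_0\le\alpha_1$, we have $\alpha_0m\le n\le\alpha_1m$. The entries of $A$ are independent $N(0,1)$, and $b\sim N(0,mI)$ is independent of $A$.

**(A.2)** The range of $\bar A$ is contained in that of $\Phi=\Gamma+F$. Here $\Gamma$ is an $m\times k$ standard Gaussian matrix independent of $(A,b)$. The matrix $F$ may depend on everything, and its norm is bounded in each statement.

**(A.3)** There is a vector $v$ with $\bar s(v)>0$.

The scaling of $b$ makes the optimal value of order $n$, so that $\mu$ measures the relative gap. Assumption (A.2) covers two main cases.

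*Arbitrary independent columns.* Let $\bar A$ be any matrix independent of $(A,b)$, for instance a fixed zero-one matrix. Draw $\Gamma$ independently, and choose an orthogonal matrix $O=O(\bar A,\Gamma)$ that maps the range of $\bar A$ into that of $\Gamma$. Multiplying the equality constraints by $O$ changes neither the problems nor $\rho$. The pair $(OA,Ob)$ satisfies (A.1) and is independent of $(\bar A,\Gamma)$. Hence (A.2) holds with $F=0$.

*Priced columns.* Let $y^h\ne0$ be computed from the old problem. Suppose that an oracle selects $k$ out of $M$ fresh standard Gaussian columns according to their inner products with $y^h$. The components orthogonal to $y^h$ remain standard Gaussian. Replacing the components along $y^h$ by fresh normal variables gives $\Gamma$. Thus (A.2) holds, with $\|F\|^2=O(k\log(Mn))$ with high probability.

Some independence is necessary. If an old column $a_j$ is appended again with reduced cost $-\delta$, its old slack must grow by at least $\delta$. For $x_j$ of order one, a bounded relative change then requires $\delta=O(\mu)$.

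An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-r}$ for large $n$, where $r$ is arbitrary and fixed. Positive constants $c,C$ may change from line to line. They, and the small constants $c_0,t_0,\bar\mu$, depend only on $\alpha_0,\alpha_1$ and $r$. The parameters $\mu$ and $k$ are deterministic. By a union bound, the results apply to any fixed list of polynomially many values of $\mu$.

## 4 The stored iterate

We use Gaussian concentration, Bernstein's inequality and the usual bounds on extreme singular values [20]. We also use the following results, in which $G$, $g$ and $q$ are independent and standard Gaussian of the appropriate dimensions.

**(F1)** (Gordon [12]; [19, Theorem II.1(i)].) For compact sets $\mathcal U,\mathcal X$ and real $a$,
$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{\xi\in\mathcal X}u^TG\xi<a\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{\xi\in\mathcal X}\big(\|u\|q^T\xi+\|\xi\|g^Tu\big)\le a\Big).$$
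We call the min-max on the right the auxiliary value.

**(F2)** (Chevet's inequality [20, Section 8.7], with concentration.) If $G$ has $k$ columns and $\mathcal U$ is bounded, then w.h.p.
$$\sup_{u\in\mathcal U}\|G^Tu\|\le C\,\mathbb E\sup_{u\in\mathcal U}g^Tu+C\big(\sqrt k+\sqrt{\log n}\big)\sup_{u\in\mathcal U}\|u\|.$$

**(F3)** (Kashin [14]; Garnaev and Gluskin [7].) If $G$ is $(m-1)\times n$ with dimensions as in (A.1), then with probability at least $1-\exp(-cn)$ every $\xi\in\ker G$ satisfies $\|\xi\|\le C\|\xi\|_1/\sqrt n$.

**Lemma 4.1** *Under (A.1), the following hold with probability at least $1-\exp(-cn)$.*

*(a) For every unit vector $u$, at least $cn$ indices satisfy $a_j^Tu\ge c$.*

*(b) For every $\mu\in(0,\bar\mu]$ the centre exists, and*
$$c\le\|y\|\le C,\qquad\|x\|^2+\|s\|^2\le Cn,\qquad e^Tx\ge n\mu+cn.\tag{4.1}$$

**Proof.** Fix a set $I$ of at least $(1-\eta)n$ indices. Apply (F1) to the unit sphere and the non-negative unit vectors supported on $I$. The auxiliary value concentrates at $\sqrt{|I|/2}-\sqrt m$. Since $\alpha_0>2$, there is $c_1>0$, independent of $\eta$ for small $\eta$, such that
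$$\min_{\|u\|=1}\|(A_I^Tu)_+\|\ge c_1\sqrt n$$
with probability at least $1-\exp(-c_1n)$. For small $\eta$, a union bound covers all $I$. If fewer than $\eta n$ indices had $a_j^Tu\ge c_1$, deleting them would contradict this inequality. This proves (a).

By (a), all dual feasible points have norm at most $C$. The origin is strictly dual feasible, so the centre exists. We may assume that $\|A\|\le C\sqrt n$ and $m/2\le\|b\|\le2m$. Then $\|s\|\le C\sqrt n$ and $e^Tx=b^Ty+n\mu\le Cn$.

The projection of $A$ onto $b^\perp$ annihilates $x$, so (F3) gives $\|x\|\le Ce^Tx/\sqrt n\le C\sqrt n$. It also gives $m/2\le\|Ax\|\le Ce^Tx$. For small $\bar\mu$ we obtain $b^Ty=e^Tx-n\mu\ge cn$, and hence $\|y\|\ge c$. □

Fix $\mu\in(0,\bar\mu]$ and condition on the existence of the centre. By the Cauchy–Binet formula, we may draw a set $\mathcal B$ of $m$ indices with probability
$$\det(A_{\mathcal B})^2\prod_{j\in\mathcal B}\theta_j\Big/\det H.$$
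This random basis is used only in the analysis. Put $w_j=x_j$ for $j\in\mathcal B$ and $w_j=s_j$ otherwise. The pair $(\mathcal B,w)$ determines $x$ and $s$.

Choose orthonormal coordinates in $\mathbb R^m$, depending only on $y$, whose first axis points along $y$. Write $u=(u_1,u')$ in these coordinates. Then
$$A=\begin{bmatrix}z^T\\W\end{bmatrix},\qquad z=\frac{e-s}{\|y\|}.$$
Given $(\mathcal B,y,w)$, let $\mathbb Q$ be the law under which
$$W=G\,\Omega^{1/2},\qquad\Omega=(I+xx^T/m)^{-1},$$
where $G$ is an $(m-1)\times n$ standard Gaussian matrix. Note that $\Omega$ is the identity on $x^\perp$.

**Lemma 4.2** *For every event $E$, possibly involving further variables that are conditionally independent of $W$,*
$$\mathbb P(E\mid\mathcal B,y,w)\le m\,\mathbb Q(E)^{1/2}.$$
*Given $(\mathcal B,y)$, the density of $w$ is proportional to $\kappa\exp(-\|z\|^2/2-U)$, where*
$$U=\frac{(e^Tx-n\mu)^2}{2m\|y\|^2}+\frac{m-1}{2}\log\Big(1+\frac{\|x\|^2}{m}\Big),\qquad\frac{m\|z_{\mathcal B}\|^2}{m+\|x\|^2}\le\kappa\le\|z_{\mathcal B}\|^2.$$

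**Proof.** For fixed $A$ of full rank, the map $y\mapsto b=\sum_j\mu a_j/(1-a_j^Ty)$ is the gradient of a strictly convex function on $\{A^Ty<e\}$. It is injective and has Jacobian $H$. Hence the density of $(A,y)$ is proportional to
$$\det H\,\exp\big(-\|A\|_F^2/2-\|Ax\|^2/2m\big)$$
on $\{s>0\}$. Drawing $\mathcal B$ replaces $\det H$ by $\det(A_{\mathcal B})^2\prod_{\mathcal B}\theta_j$. Since $dz=\|y\|^{-n}ds$ and $|dx_j|=\theta_j|ds_j|$, the density of $(\mathcal B,y,w,W)$ is proportional to
$$\|y\|^{-n}\det(A_{\mathcal B})^2\exp\Big(-\frac{\|z\|^2}{2}-\frac{(z^Tx)^2}{2m}-\frac{\|W\|_F^2}{2}-\frac{\|Wx\|^2}{2m}\Big).\tag{4.2}$$
Thus the conditional law of $W$ has density proportional to $\det(A_{\mathcal B})^2$ with respect to $\mathbb Q$.

Under $\mathbb Q$, the rows of $W_{\mathcal B}$ have covariance $\Omega_{\mathcal{BB}}=I-x_{\mathcal B}x_{\mathcal B}^T/(m+\|x\|^2)$. By rotational invariance, $\det(A_{\mathcal B})^2$ is distributed as $\kappa D^2$. Here $D$ is the determinant of a standard Gaussian matrix of order $m-1$, and
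$$\kappa=\det(\Omega_{\mathcal{BB}})\,z_{\mathcal B}^T\Omega_{\mathcal{BB}}^{-1}z_{\mathcal B}.$$
The variable $D^2$ is a product of independent $\chi^2_i$ variables, $1\le i\le m-1$. Therefore $\mathbb ED^4/(\mathbb ED^2)^2=m(m+1)/2\le m^2$, and the Cauchy–Schwarz inequality proves the first claim.

Integrating $W$ out of (4.2) gives the density of $w$. The bounds on $\kappa$ hold because $\Omega_{\mathcal{BB}}$ has one eigenvalue in $[m/(m+\|x\|^2),1]$ and all others equal to one. □

Let $t_{\min}=\max\{\sqrt\mu,\ n^{-1/2}\log n\}$. The next lemma counts the small components of $w$.

**Lemma 4.3** *W.h.p., for every $\tau\in[t_{\min},1]$ and for both $S=\mathcal B$ and $S=\mathcal B^c$,*
$$cn\tau\le\#\{j\in S:w_j\le\tau\}\le Cn\tau.\tag{4.3}$$

**Proof.** Let $R$ be the event (4.1). Choose a constant $K_0\ge1$ such that, on $R$, at most $m/2$ indices have $w_j>K_0$. Let $R_j$ be the event
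$$c\le\|y\|\le C,\qquad\sum_{i\ne j}x_i^2\le Cn,\qquad\sum_{i\ne j}x_i\ge n\mu.$$
It does not involve $w_j$. It contains $R$ for large $n$, since $x_j\le C\sqrt n$ on $R$.

Fix $\mathcal B$, $y$ and $(w_i)_{i\ne j}$ in $R_j$. Then $U$ increases with $x_j$, and varies by at most $C$ for $x_j\in(0,K_0]$. If $w_j\in[2\mu,K_0]$, then $x_j,s_j\le K_0$ and $|z_j|\le C$. If also $j\in\mathcal B$, then $z_j\ge c$. By Lemma 4.2, the conditional density of $w_j$ is therefore constant on $[2\mu,K_0]$ up to a factor $C$.

On $(0,2\mu)$ the density is at most $C$ times this level. Indeed, for $j\notin\mathcal B$ the vector $z_{\mathcal B}$ does not change. For $j\in\mathcal B$ we use $(Z+z_j^2)\exp(-z_j^2/2)\le Z+1$, with $Z=\|z_{\mathcal B\setminus j}\|^2$. Conditioning also on $w_j\le K_0$, and noting that $\tau\ge4\mu$, we find that $w_j\le\tau$ has probability between $c\tau$ and $C\tau$.

Now reveal $\mathcal B$ and $J=\{j:w_j\le K_0\}$, and then the indicators of $w_j\le\tau$ in order. Let $\pi_j$ be the conditional probability of $R^c$ before step $j$. For $j\in J$, the next indicator has conditional mean in $[c\tau(1-\pi_j),C\tau+\pi_j]$. By Markov's inequality, all $\pi_j$ are at most $1/n$, except with probability $n^2\exp(-cn)$.

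Until this bound fails, the indicators can be coupled between independent Bernoulli variables with means $c\tau$ and $C\tau$. On $R$ we have $|J\cap S|\ge m/2$. Chernoff's bound proves (4.3) for each dyadic $\tau$ and for $\tau=t_{\min}$, and monotonicity gives the remaining values. □

Call $(\mathcal B,y,w)$ *typical* if (4.1) and (4.3) hold. By Lemmas 4.1–4.3, an event holds w.h.p. if it does so under $\mathbb Q$, uniformly over typical triples. All later proofs use this reduction. For $t\in[t_{\min},t_0]$, integrating (4.3) by parts gives
$$\sum_{w_j>t}\frac1{w_j^2}\le\frac{Cn}{t},\qquad cn\log\frac1t\le\sum_{j\in\mathcal B,\ w_j>t}\frac1{w_j}\le Cn\log\frac1t.\tag{4.4}$$

We now describe which vectors can be written as well-spread combinations of old columns. For a large constant $K$, put
$$\mathcal B_t=\{j\in\mathcal B:w_j>t\},\qquad I_t=\{j\notin\mathcal B:t<w_j\le Kt\}.$$
Let $\mathcal X_t$ be the compact convex set of vectors $\xi$ supported on $\mathcal B_t\cup I_t$ such that
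$$|\xi_j|\le2w_j/t\quad(j\in\mathcal B_t),\qquad0\le\xi_j\le1\quad(j\in I_t),\tag{4.5}$$
$$\sum_{j\in\mathcal B_t}\frac{|\xi_j|}{w_j}\le C_1n\log\frac1t,\qquad\sum_{j\in\mathcal B_t}\frac{\xi_j^2}{w_j^2}\le\frac{C_1n}{t},\tag{4.6}$$
where $C_1$ is a large constant. Define $h_t(u)=\max_{\xi\in\mathcal X_t}u^TA\xi$.

**Lemma 4.4** *Let $t\in[t_{\min},t_0]$ and $p=nt$. W.h.p., for all $u\in\mathbb R^m$,*
$$\|u\|\le\frac{h_t(u)}p,\qquad\|\Gamma^Tu\|\le C\big(\sqrt p+\sqrt k\big)\frac{h_t(u)}p.$$
*The first inequality remains true if any one component of $\xi$ is required to vanish.*

**Proof.** We choose $K$ first and then $t_0$. Note that $\sqrt{n\log n}=o(p)$. Fix an index $j_0$ and delete it from all index sets below. For $\sigma=\pm1$, let
$$\mathcal X^\sigma=\{\xi\in\mathcal X_t:\xi_{j_0}=0,\ x^T\xi=0,\ z^T\xi=\sigma p\}.$$
For $\xi\in\mathcal X^\sigma$ we have $A\xi=(\sigma p,G\xi)$.

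Let $g_0\in\mathbb R^{m-1}$ be a further standard Gaussian vector. Apply (F1) to the matrix $[G,g_0]$, the unit sphere and the set $\mathcal X^\sigma\times\{-\sqrt p\}$. Since $2\|g\|\sqrt{\|\xi\|^2+p}\le\|g\|^2+\|\xi\|^2+p$, twice the auxiliary value is w.h.p. at least
$$\max_{\xi\in\mathcal X^\sigma}\big(2q^T\xi-\|\xi\|^2\big)-m-2p,\tag{4.7}$$
where $q\in\mathbb R^n$ is standard Gaussian.

We construct a test vector. Let $\xi_j^0$ be the projection of $q_j$ onto $[-w_j/t,w_j/t]$ for $j\in\mathcal B_t$, and onto $[0,1]$ for $j\in I_t$. Set the other components to zero. The contributions of $\mathcal B_t$ to $x^T\xi^0$ and $z^T\xi^0$ are sums of independent symmetric variables, and are $O(\sqrt{n\log n})$ w.h.p. On $I_t$, both $x_j$ and $z_j$ are bounded. Hence $|x^T\xi^0|+|z^T\xi^0|\le CKp$.

By (4.3) there are constants $0<\tau_1<\tau_2$ such that each of the sets
$$\{j\in\mathcal B:\tau_1<w_j\le\tau_2\},\qquad\{j\in\mathcal B:4\tau_2<w_j\le1\}$$
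has at least $cn$ elements. For small $t_0$ both lie in $\mathcal B_t$, and $1/2\le\|y\|z_j\le1$ on them. The $2\times2$ matrix of the averages of $z$ and $x$ over these sets has bounded entries and determinant at least $\tau_2/\|y\|$.

There is therefore a vector $\eta$, constant on each set and zero elsewhere, with $\|\eta\|_\infty\le CKt$, such that $\xi=\xi^0+\eta$ satisfies $x^T\xi=0$ and $z^T\xi=\sigma p$. For small $t_0$ we have $\|\eta\|_\infty\le1$ and $\|\eta\|^2\le p$. Thus (4.5) holds. Since $|\xi_j|\le|q_j|+1$, (4.4) and Gaussian concentration give (4.6) w.h.p. So $\xi\in\mathcal X^\sigma$ w.h.p.

For this vector,
$$2q^T\xi-\|\xi\|^2\ge\sum_{j\in\mathcal B_t}\big(q_j^2-2(q_j-\xi_j^0)^2\big)+\sum_{j\in I_t}(\xi_j^0)^2-2p.$$
We have $|\mathcal B_t|\ge m-Cp$ and $|I_t|\ge(cK-C)p$. Also $\mathbb E(q_j-\xi_j^0)^2\le3t^2/w_j^2$ on $\mathcal B_t$, and $\mathbb E(\xi_j^0)^2\ge c$ on $I_t$. By (4.4) and Bernstein's inequality, the right-hand side is w.h.p. at least $m+(cK-C)p$, with $c,C$ independent of $K$. For large $K$, the quantity (4.7) exceeds $2p$.

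Use (F1) for both signs $\sigma$ and for both $g_0$ and $-g_0$. Taking $\sigma$ to be the sign of $u_1$, we obtain w.h.p.
$$h_t(u)\ge p\|u\|+\sqrt p\,|g_0^Tu'|\qquad\text{for all }u,\tag{4.8}$$
even with $\xi_{j_0}=0$. A union bound over $j_0$ proves the claims about $\|u\|$.

Finally, let $\mathcal U=\{u:h_t(u)\le1\}$, which does not depend on $g_0$ or $\Gamma$. W.h.p., the conditional probability of (4.8) over $g_0$ exceeds $1/2$. In that case $\mathcal U$ has radius at most $1/p$, and the median of $\sup_{\mathcal U}g_0^Tu'$ is at most $1/\sqrt p$. Passing to the mean and restoring the first coordinate adds at most $C/p$. Now (F2) and homogeneity give the bound on $\|\Gamma^Tu\|$. □

## 5 Warmstarting strategy

For small $\nu>0$ put
$$t(\nu)=\sqrt{\nu\log(1/\nu)}.$$
We take $\bar\mu$ so small that $t(\bar\mu)\le t_0$. Every statement below that involves $\Phi$ has $k+\|F\|^2\le nt_0$. For small $t_0$, the singular values of all such $\Phi$ lie in $[\sqrt m/2,2\sqrt m]$ w.h.p. Projecting a vector onto the range of $\Phi$ does not change its product with $\bar A^T$. Therefore
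$$\bar s(u)\ge0\quad\Longrightarrow\quad\rho\le2\|\Phi^Tu\|/\sqrt m.\tag{5.1}$$

As in [9, 10], we first fix the new components and then treat the two feasibilities separately. Let $L=\log(1/\mu)$, and let $v$ minimize
$$\frac n{2L}\|v\|^2-\mu\sum_{l=1}^k\log\bar s_l(v).\tag{5.2}$$
The minimizer exists by (A.3). Set $\bar s^w=\bar s(v)$ and $\bar x_l^w=\mu/\bar s_l^w$.

**Lemma 5.1** *We have $\bar A\bar x^w=-(n/L)v$ and $\|v\|^2\le\rho^2+2k\,t(\mu)^2/n$.*

**Proof.** The first statement is the optimality condition. If $v_0$ attains $\rho$, then
$$\frac n{2L}\big(\|v\|^2-\rho^2\big)\le\frac nLv^T(v-v_0)=(\bar x^w)^T\big(\bar s(v)-\bar s(v_0)\big)\le k\mu.\qquad\square$$

### 5.1 Dual feasibility

We first bound how far the dual point can move when the old slacks grow only moderately.

**Lemma 5.2** *Let $\max\{\mu,(\log n)^2/n\}\le\nu\le\bar\mu$, $t=t(\nu)$ and $p=nt$. W.h.p., whenever $k+\|F\|^2\le p$, every $u$ with*
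$$-\nu/x_j\le a_j^Tu\le s_j\qquad(1\le j\le n)$$
*satisfies $\|u\|\le Ct$ and $\|\Phi^Tu\|\le Ct\sqrt p$.*

**Proof.** For $j\in\mathcal B_t$ we have $|a_j^Tu|\le\nu/w_j$. For $j\in I_t$ we have $a_j^Tu\le Kt$. By (4.5) and (4.6),
$$h_t(u)\le C_1n\nu\log(1/t)+Kt|I_t|\le Cpt.$$
The result follows from Lemma 4.4. □

The dual direction is obtained from
$$\mathcal D_{aux}:=\min\ \beta_D,\quad\text{s.t. }\bar A^T\Delta y=\bar A^Tv,\quad|a_j^T\Delta y|\le\beta_Ds_j\quad(1\le j\le n).$$
The next lemma shows that the estimate of Lemma 5.2 is attained in every direction of the range of $\Phi$.

**Lemma 5.3** *Let $(\log n)^2/n\le\mu\le\bar\mu$, $t=t(\mu)$ and $p=nt$. W.h.p., whenever $k+\|F\|^2\le c_0p$, the optimal value of $\mathcal D_{aux}$ is at most $C\|v\|/t^{3/2}$, for every $v$.*

**Proof.** Let $\Lambda\ge1$ be a large constant. We first show that w.h.p.
$$A\xi=\Gamma\lambda\quad\Longrightarrow\quad\sum_js_j|\xi_j|\ge\frac{t\sqrt p}{\Lambda}\|\lambda\|.\tag{5.3}$$
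Let $\mathcal C$ be the compact set of unit vectors $(\Omega^{1/2}\xi,\lambda)$ for which $\sum_js_j|\xi_j|\le t\sqrt p\,\|\lambda\|/\Lambda$. Let $\Gamma'$ consist of the last $m-1$ rows of $\Gamma$. It suffices to show that the kernel of $[G,-\Gamma']$ misses $\mathcal C$. Apply (F1) to the transpose of this matrix, the set $\mathcal C$ and the unit sphere. The auxiliary value is distributed as $\|g\|-Y$, where
$$Y=\max_{\mathcal C}\big(q^T\Omega^{1/2}\xi+\bar q^T\lambda\big)$$
and $g\in\mathbb R^{m-1}$, $q\in\mathbb R^n$ and $\bar q\in\mathbb R^k$ are standard Gaussian.

Let $\zeta_j$ be the projection of $q_j$ onto $[-\Lambda s_j/t,\Lambda s_j/t]$. On $\mathcal C$ we have $\zeta^T\xi\le\sqrt p\,\|\lambda\|$. Hence
$$Y^2\le\|q-\Omega^{-1/2}\zeta\|^2+\big(\sqrt p+\|\bar q\|\big)^2.$$
The matrix $\Omega^{-1/2}-I$ has rank one and bounded norm, and the $\zeta_j$ are independent, symmetric and subgaussian. So $\|\Omega^{-1/2}\zeta-\zeta\|\le C\sqrt{\log n}$ w.h.p. Also $\|\bar q\|\le2\sqrt p$ w.h.p. By Bernstein's inequality, w.h.p.
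$$Y^2\le\sum_jf(\Lambda s_j/t)+10p,\qquad f(a)=\mathbb E(|q_1|-a)_+^2.$$

We have $f(a)\le\min\{1,3/a^2\}$ for all $a>0$, and $f(a)\le1-a/2$ for $a\le1$. By (4.3) and (4.4), the indices outside $\mathcal B$ contribute at most $Cp$. For $j\in\mathcal B_t$ we have $\Lambda s_j/t=\Lambda\mu/(tw_j)\le\Lambda/L\le1$, once $\bar\mu$ is small. Since $\log(1/t)\ge L/3$ and $\mu L=t^2$, the indices in $\mathcal B$ contribute at most
$$m-\frac{\Lambda\mu}{2t}\sum_{j\in\mathcal B_t}\frac1{w_j}\le m-c\Lambda p.$$
These constants do not depend on $\Lambda$. For large $\Lambda$ we obtain $Y^2\le m-2p$, whereas $\|g\|^2\ge m-p$ w.h.p. This proves (5.3).

Let $\mathcal K=\{u:|a_j^Tu|\le s_j\text{ for all }j\}$. By linear programming duality,
$$\max_{u\in\mathcal K}\lambda^T\Gamma^Tu=\min\Big\{\sum_js_j|\xi_j|:A\xi=\Gamma\lambda\Big\}\ge\frac{t\sqrt p}{\Lambda}\|\lambda\|.$$
Lemma 5.2 with $\nu=\mu$ shows that $\mathcal K$ has radius at most $Ct$. For small $c_0$, replacing $\Gamma$ by $\Phi$ therefore loses at most half of this lower bound. Thus the convex set $\Phi^T\mathcal K$ contains the ball of radius $ct\sqrt p=c\sqrt n\,t^{3/2}$.

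Since $\|\Phi^Tv\|\le2\sqrt m\|v\|$, some $\Delta y\in(C\|v\|/t^{3/2})\mathcal K$ satisfies $\Phi^T\Delta y=\Phi^Tv$. By (A.2), it also satisfies $\bar A^T\Delta y=\bar A^Tv$. □

### 5.2 Primal feasibility

The primal direction is obtained from
$$\mathcal P_{aux}:=\min\ \beta_P,\quad\text{s.t. }A\Delta x=-\bar A\bar x^w,\quad|\Delta x_j|\le\beta_Px_j\quad(1\le j\le n).$$

**Lemma 5.4** *Under the conditions of Lemma 5.3, w.h.p. the optimal value of $\mathcal P_{aux}$ is at most $C\|v\|/t^{3/2}$, where $v$ minimizes (5.2).*

**Proof.** Apply Lemma 4.4 with $t_1=\sqrt\mu\le t$. Since $nt_1$, $k$ and $\|F\|^2$ are all at most $p$,
$$\|\Phi^Tu\|\le\frac{C\sqrt p}{n\sqrt\mu}\,h_{t_1}(u)\qquad\text{for all }u.$$
Comparing support functions shows that every vector $\Phi\lambda$ lies in $\big(C\sqrt p\,\|\lambda\|/(n\sqrt\mu)\big)A\mathcal X_{t_1}$.

On $I_{t_1}$ we have $x_j\ge\sqrt\mu/K$. So (4.5) gives $|\xi_j|\le Cx_j/\sqrt\mu$ for all $j$ and all $\xi\in\mathcal X_{t_1}$. Write $-\bar A\bar x^w=\Phi\lambda$. By Lemma 5.1, $\|\lambda\|\le C\sqrt n\,\|v\|/L$. Therefore
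$$\beta_P\le\frac{C\sqrt p\,\|\lambda\|}{n\mu}\le\frac{C\sqrt t\,\|v\|}{\mu L}=\frac{C\|v\|}{t^{3/2}}.\qquad\square$$

### 5.3 Centrality

With optimal solutions of the two auxiliary problems, the warmstart is
$$(x+\Delta x,\ \bar x^w,\ y+\Delta y,\ s-A^T\Delta y,\ \bar s^w).\tag{5.4}$$
Its largest relative change in an old variable is $\beta=\max\{\beta_P,\beta_D\}$. We can now state the main result.

**Theorem 5.5** *Assume (A.1). Let $(\log n)^2/n\le\mu\le\bar\mu$ and $t=\sqrt{\mu\log(1/\mu)}$. W.h.p., the following hold simultaneously for all $F$, $\bar A$ and $\bar c$ that satisfy (A.2), (A.3) and $k+\|F\|^2\le c_0nt$.*

*(i) Every feasible point of $\mathcal D_1$, with old slacks $\hat s$, satisfies*
$$\max_{j\le n}\frac{|\hat s_j-s_j|}{s_j}\ge c\,\frac{\rho}{t^{3/2}}.$$

*(ii) The point (5.4) satisfies the equality constraints of $\mathcal P_1$ and $\mathcal D_1$, and*
$$\beta\le C\bigg(\frac\rho{t^{3/2}}+\sqrt{\frac k{nt}}\bigg).$$
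*If $\beta<1$, this point belongs to $\mathcal N_s(\gamma)$ for the new problem, with $\gamma=(1-\beta)^2/(1+\beta)^2$, and its duality gap is at most $(1+\beta)^2(n+k)\mu$.*

**Proof.** For (i), let $y+u$ be feasible for $\mathcal D_1$, and let $\hat\beta$ be its largest relative change of an old slack. Then $u\in\hat\beta\mathcal K$. Lemma 5.2 with $\nu=\mu$ gives $\|\Phi^Tu\|\le C\hat\beta\sqrt n\,t^{3/2}$, and (5.1) gives $\rho\le C\hat\beta t^{3/2}$.

For (ii), the equalities hold by construction, and the bound on $\beta$ follows from Lemmas 5.1, 5.3 and 5.4. If $\beta<1$, all variables are positive. The old products lie in $[(1-\beta)^2\mu,(1+\beta)^2\mu]$ and the new ones equal $\mu$. □

### 5.4 Algorithm

The two auxiliary programs establish the threshold, but they are as large as the old problem. The following method needs only $k$ backsolves with the stored factorization and a convex problem in $k$ variables. Its direction is of the type used in [8, 9, 16]. What is new is that the full step succeeds far outside Dikin's ellipsoid.

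**Algorithm 1** One-step Newton warmstart

- **Step 1:** Compute $H^{-1}\bar A$.
- **Step 2:** Find the minimizer $\bar x>0$ of
$$\tfrac12\bar x^T\bar A^TH^{-1}\bar A\bar x+(\bar c-\bar A^Ty)^T\bar x-\mu\sum_l\log\bar x_l.$$
- **Step 3:** Set $u=-H^{-1}\bar A\bar x$ and $\delta_j=a_j^Tu/s_j$.
- **Step 4:** Return $y+u$, the old components $x_j(1+\delta_j)$ and $s_j(1-\delta_j)$, and the new components $\bar x$ and $\bar s(u)$.

The problem in Step 2 is dual to the minimization of
$$\tfrac12u^THu-\mu\sum_l\log\bar s_l(u),\tag{5.5}$$
which has a solution by (A.3). Their common optimality conditions are $Hu=-\bar A\bar x$ and $\bar x_l\bar s_l(u)=\mu$. The change in $x$ is $\Theta A^Tu$, so the returned point satisfies all equality constraints. Its old products are $\mu(1-\delta_j^2)$.

**Theorem 5.6** *Assume (A.1)–(A.3), and let $(\log n)^2/n\le\mu\le\bar\mu$. Suppose that $(\Gamma,F,\bar A,\bar c)$ is conditionally independent of $(A,b)$ given $(x,y,s)$. W.h.p., if $k+\|F\|^2\le c_0n\sqrt\mu$, then*
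$$\max_j|\delta_j|\le C\sqrt{\log n}\,\bigg(\frac\rho{\mu^{3/4}}+\sqrt{\frac k{n\sqrt\mu}}\bigg).$$
*When the right-hand side is at most $1/2$, Algorithm 1 returns a point of $\mathcal N_s(3/4)$ with duality gap at most $(n+k)\mu$.*

**Proof.** Put $t=\sqrt\mu$ and $p=nt$. Given $(\mathcal B,y,w)$, the new data are independent of $W$, so we may work under $\mathbb Q$. Fix $j$ and let $H_j=H-\theta_ja_ja_j^T$.

*The smallest eigenvalue.* By (4.5) and (4.6), every $\xi\in\mathcal X_t$ has $\sum_i\xi_i^2/\theta_i\le Cp$. Lemma 4.4 with $\xi_j=0$ and the Cauchy–Schwarz inequality give $p\|d\|\le C\sqrt p\,(d^TH_jd)^{1/2}$ for all $d$. Hence
$$H_j\succeq cpI.\tag{5.6}$$

*A large subspace of small eigenvalues.* Call $i$ heavy if $\theta_i>\Lambda^2$, where $\Lambda$ is a large constant. By (4.3), at most $m-c\Lambda p+Cp\le m-4p$ indices are heavy. By (4.3) and (4.4), the other weights sum to at most $Cp$.

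Using only the heavy columns of $G$, choose a subspace of dimension $\lceil2p\rceil$ orthogonal to them. Apply (F2) to the other columns restricted to this subspace, with $\mathcal U$ the ellipsoid with semiaxes $\sqrt{\theta_i}$. It shows that w.h.p. $d^TG\Theta G^Td\le Cp\|d\|^2$ on the subspace. If also $d\perp Gx$, then $W^Td=G^Td$.

Let $V\subset y^\perp$ be spanned by the eigenvectors of the compression of $H_j$ to $y^\perp$ whose eigenvalues are at most $Cp$. Since $H_j\preceq H$, we have shown that $\dim V\ge p$ w.h.p. The space $V$ depends only on the columns of $W$ other than the $j$th.

We use the following consequence of $a^TM^{-1}a=\max_d(2a^Td-d^TMd)$. If $M\succ0$ satisfies $d^TMd\le Cp\|d\|^2$ on a subspace $S$, with orthogonal projector $P_S$, then
$$a^TM^{-1}a\ge\|P_Sa\|^2/(Cp).\tag{5.7}$$
Since $V$ is independent of $\Gamma$ and $c_0$ is small, the least singular value of $P_V\Phi$ is w.h.p. at least $\sqrt p/2$. Thus
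$$a^TH_j^{-1}a\ge c\|a\|^2/n\qquad\text{for all }a\text{ in the range of }\Phi.\tag{5.8}$$

*The step without column $j$.* Let $u^j$ minimize (5.5) with $H_j$ in place of $H$, and put $\bar x_l^j=\mu/\bar s_l(u^j)$. Then $H_ju^j=-\bar A\bar x^j$. Let $E=(u^j)^TH_ju^j$, and let $v_0$ attain $\rho$. By (5.8),
$$E=(\bar x^j)^T\big(\bar s(u^j)-\bar s(v_0)\big)-(\bar A\bar x^j)^Tv_0\le k\mu+C\rho\sqrt{nE}.$$
Together with (5.6), this gives
$$\|u^j\|^2\le C(k\mu+n\rho^2)/p.\tag{5.9}$$

*Restoring column $j$.* Let $\omega_i$ be the columns of $W$. Given the other columns and the new data, $\omega_j$ is Gaussian with
$$\text{mean }-\frac{x_j}{m+x_j^2}\sum_{i\ne j}x_i\omega_i\qquad\text{and covariance }\frac m{m+x_j^2}I.$$
The mean has norm at most $Cx_j$ w.h.p., and the covariance lies between $cI$ and $I$. The vector $u^j$ and the space $V'=V\cap\ker\bar A^T$ do not depend on $\omega_j$, and $\dim V'\ge p/2$. Since $|z_j|\le C(1+s_j)$, w.h.p.
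$$|a_j^Tu^j|\le C\big(\sqrt{\log n}+x_j+s_j\big)\|u^j\|,\qquad\|P_{V'}a_j\|^2\ge cp.\tag{5.10}$$

Subtracting the optimality conditions for $u$ and $u^j$ gives
$$M(u-u^j)=-\theta_j(a_j^Tu)a_j,\qquad M=H_j+\bar AD\bar A^T,$$
where $D$ is diagonal with entries $\mu/(\bar s_l(u)\bar s_l(u^j))$. By (5.7) with $S=V'$ and (5.10), $a_j^TM^{-1}a_j\ge c$. Using $x_j+s_j\ge2\sqrt\mu$, we conclude that
$$|\delta_j|=\frac{|a_j^Tu^j|}{s_j(1+\theta_ja_j^TM^{-1}a_j)}\le\frac{|a_j^Tu^j|}{s_j+cx_j}\le C\sqrt{\frac{\log n}{\mu}}\,\|u^j\|.$$
Now (5.9) and a union bound over $j$ prove the estimate. If all $|\delta_j|\le1/2$, every product lies in $[3\mu/4,\mu]$, which gives the last claim. □

The first step of this proof also shows that $h_t(d)\le C\sqrt p\,(d^THd)^{1/2}$. By Lemma 4.4 and (5.1), a step in Dikin's ellipsoid $d^THd\le\mu$ therefore absorbs depth at most $C\sqrt{\mu/n}$. This is smaller than $\mu^{3/4}$ by a factor of order $(n\sqrt\mu)^{1/2}\ge n^{1/4}$.

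## 6 Limits of warmstarting

One might hope to do better by storing a very accurate centre and allowing the duality measure to increase. The next theorem shows how much it must increase. It places no lower bound on the stored $\mu$.

**Theorem 6.1** *Assume (A.1). Let $0<\mu\le\bar\mu$ and $(\log n)^2/n\le\nu\le\bar\mu$. W.h.p., the following hold for all new data satisfying (A.2), (A.3), $k+\|F\|^2\le n\,t(\nu)$ and $\rho\ge C\,t(\nu)^{3/2}$.*

*(i) Every feasible point of $\mathcal D_1$, with old slacks $\hat s$, has $\max_{j\le n}x_j\hat s_j\ge c\nu$.*

*(ii) If a point of $\mathcal N_s(\gamma)$ for the new problem has old primal components $\hat x\ge\sigma x$, with $\sigma>0$, its duality measure is at least $c\gamma\sigma\nu$.*

*(iii) Suppose that a method starts with old primal components $x$, and that each iteration multiplies each of them by at least $1-\alpha$, where $0<\alpha<1$. To reach a point of $\mathcal N_s(\gamma)$ with duality measure $\varepsilon$, it needs at least*
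$$\frac{\log(c\gamma\nu/\varepsilon)}{\log(1/(1-\alpha))}$$
*iterations, whether or not the intermediate iterates are feasible.*

**Proof.** Let $\hat y$ be feasible for $\mathcal D_1$. Suppose first that $\mu\le\nu$. If $x_j\hat s_j\le\nu$ for all $j$, then $u=\hat y-y$ satisfies the hypothesis of Lemma 5.2. By (5.1), $\rho=O(t(\nu)^{3/2})$. This is a contradiction when the constant in the theorem is large.

Suppose next that $\mu>\nu$. At least $cn$ indices have $\hat s_j\ge1$. This is clear for $\hat y=0$, and otherwise follows from Lemma 4.1(a) applied to $-\hat y/\|\hat y\|$. By (4.1), one of these indices has $s_j\le C$. For it, $x_j\hat s_j\ge\mu/C\ge c\nu$. This proves (i).

For (ii), the index given by (i) has $\hat x_j\hat s_j\ge c\sigma\nu$, and this product is at most $1/\gamma$ times the duality measure. After $N$ iterations we may take $\sigma=(1-\alpha)^N$, which gives (iii). □

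The hypothesis in (iii) holds for any method that steps at most a fixed fraction of the way to the boundary, whatever directions it uses. We finish with the case in which new and old columns have the same distribution.

**Corollary 6.2** *Assume (A.1). Append $k$ independent standard Gaussian columns of unit cost, where $C\log n\le k\le cn$, and put*
$$\mu_*=\frac{(k/n)^{2/3}}{\log(n/k)}.$$
*For each $\mu\in(0,\bar\mu]$, the following hold w.h.p.*

*(a) If $\mu\ge C\mu_*$, the warmstart (5.4) has $\beta\le1/2$.*

*(b) If $\mu\ge C(k\log n/n)^{2/3}$, Algorithm 1 returns a point of $\mathcal N_s(3/4)$ with gap at most $(n+k)\mu$.*

*(c) Whatever the value of $\mu$, the conclusions of Theorem 6.1 hold with $\nu=c\mu_*$.*

**Proof.** Take $\Gamma=\bar A$ and $F=0$. Assumption (A.3) holds with $v=-y$. Given $y$, the violations $d=\bar A^Ty-e$ are independent $N(-1,\|y\|^2)$. By (4.1), $\|d_+\|\asymp\sqrt k$ w.h.p. Since
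$$\|d_+\|/\sigma_{\max}(\bar A)\le\rho\le\|d_+\|/\sigma_{\min}(\bar A),$$
we have $\rho\asymp\sqrt{k/n}$.

For any fixed $a>0$ and sufficiently small $k/n$, the number $t(a\mu_*)^2$ lies between $(a/2)(k/n)^{2/3}$ and $a(k/n)^{2/3}$. Moreover, $k/(n\,t(a\mu_*))$ tends to zero with $k/n$, and $a\mu_*\ge(\log n)^2/n$ for large $n$. The function $t(\cdot)$ is increasing on $(0,\bar\mu]$. Hence (a) follows from Theorem 5.5 with $a$ large, and (c) from Theorem 6.1 with $a$ small. Substituting $\rho\le C\sqrt{k/n}$ in Theorem 5.6 gives (b). □

## 7 Conclusions

For Gaussian problems satisfying (A.1), and within the stated ranges of $\mu$ and $k$, a stored $\mu$-centre absorbs independent cuts up to depth of order $(\mu\log(1/\mu))^{3/4}$, and no deeper. Two auxiliary linear programs attain this order for arbitrary costs. One Newton step attains it up to logarithmic factors when the new data depend on the old problem only through the stored point. For further Gaussian columns, the reusable relative accuracy has order $(k/n)^{2/3}/\log(n/k)$, in the sense of Corollary 6.2.

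The analysis is asymptotic, and no numerical experiments are reported. It does not cover sparse master problems, stored points far from the central path, or oracles that adapt their columns to the whole old matrix. Whether the same threshold holds in the first two settings remains open, as does its possible use in the practical reoptimization schemes surveyed in [15].
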